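\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gra}[1]{\mathrm{gra}(#1)}
\newcommand{\zer}[1]{\mathrm{zer}(#1)}
\newcommand{\xs}{x^{\star}}
\newcommand{\qs}{q^{\star}}

\title{Extragradient-Type Methods for Co-Hypomonotone Minimax Problems:\\ An $\Oc(1/N)$ Rate for Every Value of $L\rho$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known first-order guarantees for $\rho$-co-hypomonotone inclusions with an $L$-Lipschitz forward operator require $L\rho<1$, unless further assumptions are made.
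We show that minimax problems need no such restriction.
Consider $\min_u\max_v\{\varphi(u)+\Hc(u,v)-\psi(v)\}$, where $\varphi$ and $\psi$ are proper, closed, and convex, and $\nabla\Hc$ is $L$-Lipschitz continuous.
Suppose that the saddle operator is $\rho$-co-hypomonotone and has a zero within distance $R$ of the initial point.
For every $\rho\geq0$, we find a point with residual at most $\epsilon$ using $\Oc\big(K\cdot LR/\epsilon+K^2\log(2K)\big)$ gradient and proximal evaluations, where $K:=\max\{1,L\rho\}$.
The bound is independent of the dimension and needs no second-order smoothness.
The main step is an explicit extragradient-type scheme that converges linearly whenever the saddle operator has a Lipschitz inverse.
We also prove that neither structural assumption can be relaxed in the usual way.
Already at $L\rho=1$, general co-hypomonotone equations require a number of evaluations linear in the dimension, and minimax problems that only have a weak-Minty solution require exponentially many.
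\end{abstract}

\section{Introduction}\label{sec:intro}
Minimax problems that are not convex-concave are common in adversarial training, robust optimization, and constrained learning.
Two conditions have become standard in the analysis of first-order methods for them: \textit{co-hypomonotonicity} and the existence of a \textit{weak-Minty solution}.
Each has a parameter $\rho\geq0$ that measures the departure from monotonicity.
The survey of Tran-Dinh \cite{survey} presents the convergence theory of the extragradient (EG) method \cite{korpelevich} and its variants under both conditions.
Every result there that allows $\rho>0$ assumes that $L\rho$ is below an absolute constant, where $L$ is the Lipschitz constant.
A series of papers has raised this constant from $1/8$ to $1$.
We ask whether any restriction on $L\rho$ is needed.

\medskip
\noindent\textbf{Problem statements.}
The usual template is the \textit{nonlinear inclusion}
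\begin{equation}\label{eq:NI}
\text{Find $\xs\in\R^p$ such that:}\quad 0\in\Phi\xs:=F\xs+T\xs,
\tag{NI}
\end{equation}
where $F:\R^p\to\R^p$ is $L$-Lipschitz continuous and $T$ is maximally monotone.
Our main subject is the \textit{minimax problem}
\begin{equation}\label{eq:MP}
\min_{u\in\R^m}\max_{v\in\R^n}\Big\{\Lc(u,v):=\varphi(u)+\Hc(u,v)-\psi(v)\Big\}.
\tag{MP}
\end{equation}
Throughout the paper, $\varphi$ and $\psi$ are proper, closed, and convex, and $\Hc:\R^{m+n}\to\R$ has an $L$-Lipschitz continuous gradient, with $L>0$.
Put $p:=m+n$, $x:=(u,v)$, and
\begin{equation}\label{eq:saddle}
S:=\mathrm{diag}(\Id_m,-\Id_n),\qquad F:=S\nabla\Hc,\qquad Tx:=\partial\varphi(u)\times\partial\psi(v).
\end{equation}
Then \eqref{eq:NI} is the first-order optimality condition of \eqref{eq:MP}, and we call $\Phi$ the \textit{saddle operator}.
As in \cite{survey}, solving \eqref{eq:MP} means solving this inclusion.

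\medskip
\noindent\textbf{Special cases.}
Indicator functions $\varphi$ and $\psi$ give constrained minimax problems, and $\varphi=\psi=0$ gives the equation $F\xs=0$.
Large values of $L\rho$ occur in very simple instances.
For $\delta\in(0,1)$, let
\begin{equation*}
\Hc(u,v):=-\tfrac12u^2+uv-\tfrac{1-\delta}{2}v^2,\qquad u,v\in\R.
\end{equation*}
The function $\max_v\Hc(\cdot,v)$ is strongly convex, so the origin is the global minimax point.
Here $1\leq L\leq2$, and the symmetric part of $F^{-1}$ is $\delta^{-1}\mathrm{diag}(1-\delta,-1)$.
Hence $F$ is co-hypomonotone, but its smallest parameter is $\rho=1/\delta$.
More generally, every unconstrained quadratic problem with a nonsingular Hessian is co-hypomonotone.
It remains so after adding any function whose gradient has a Lipschitz constant below the smallest singular value of that Hessian.

\medskip
\noindent\textbf{Related work.}
With exact resolvents of $\Phi$, proximal-point methods handle every value of $\rho$ \cite{bauschke-moursi-wang,combettes-pennanen}.
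Restrictions appear when only $F$ and the resolvent of $T$ can be evaluated.
Under a weak-Minty condition, Diakonikolas, Daskalakis, and Jordan \cite{ddj} treated $L\rho<1/8$.
The range was extended to $L\rho<1/2$ in \cite{pethick} and to $L\rho<1-1/e$ in \cite{fan}.
Under co-hypomonotonicity, Lee and Kim \cite{lee-kim} extended the $\Oc(1/N)$ rate of Yoon and Ryu \cite{yoon-ryu} to $L\rho<1/2$.
Composite versions with the same range appear in \cite{cai,survey,part2}.
Gorbunov et al.\ \cite{gorbunov} showed that EG itself can fail when $L\rho\geq1/2$.

The widest range we know of is $L\rho<1$, obtained under both conditions by Alacaoglu, Kim, and Wright \cite{akw}.
They approximate the resolvent of $\lambda\Phi$ by an inner loop.
The outer loop needs $\lambda>\rho$, and strong monotonicity of the inner problem is guaranteed for $\lambda<1/L$.
The interaction dominance theory of \cite{grimmer} replaces $L$ in the second requirement by a weak convexity modulus, and still relies on convex-concave subproblems.

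A different line of work descends on $\norm{Fx}^2$.
Hamiltonian and consensus methods \cite{abernethy,mescheder} do not need monotonicity, but their guarantees concern unconstrained problems with additional second-order smoothness.
Azizian et al.\ \cite{azizian} replace Hessian-vector products by differences of two operator values, and give a local analysis.
Shugart and Altschuler \cite{shugart} show that unconstrained convex-concave quadratic minimax problems are easier than the corresponding variational inequalities by a constant factor.

\medskip
\noindent\textbf{What does this paper prove?}
Let $R$ be the distance from the initial point to a solution, which is assumed to exist.
Table~\ref{tbl:results} summarizes the results.

\begin{table}[ht!]
\centering
\caption{Oracle calls needed to reach residual $\epsilon$ in $\R^p$. The upper bounds are dimension-free and are shown for fixed $L$, $\rho$, and $R$. The lower bounds hold for randomized algorithms and $\epsilon<LR/20$.}\label{tbl:results}
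\smallskip
\small
\begin{tabular}{|c|c|c|c|}\hline
Problem & Assumption & $L\rho<1$ & $L\rho\geq1$\\ \hline
\eqref{eq:MP} & co-hypomonotone & $\Oc(1/\epsilon)$, Theorem~\ref{th:main} & $\Oc(1/\epsilon)$, Theorem~\ref{th:main}\\ \hline
\eqref{eq:NI} & co-hypomonotone & $\tilde{\Oc}(1/\epsilon)$, \cite{akw} & $\Omega(p)$, Theorem~\ref{th:lower_NI}\\ \hline
\eqref{eq:MP} or \eqref{eq:NI} & weak-Minty solution & $\tilde{\Oc}(1/\epsilon^2)$, \cite{akw} & $\Omega(2^p)$, Theorem~\ref{th:lower_wm}\\ \hline
\end{tabular}
\end{table}

\begin{itemize}
\item First, suppose that the saddle operator of \eqref{eq:MP} has a $\sigma$-Lipschitz inverse.
We give a single-loop method, with stepsizes depending only on $L$, that reduces the residual by a factor $\delta\in(0,1/2]$ in $\Oc\big((1+L\sigma)^2\log(1/\delta)\big)$ iterations (Theorem~\ref{th:SEG}).
No monotonicity of $\Phi$ and no smoothness beyond a Lipschitz gradient is assumed.

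\item Second, suppose that the saddle operator is $\rho$-co-hypomonotone for an arbitrary $\rho\geq0$.
Our main result (Theorem~\ref{th:main}) reaches residual $\epsilon$ with
\begin{equation*}
\Oc\Big(K\cdot\frac{LR}{\epsilon}+K^2\log(2K)\Big),\qquad K:=\max\{1,L\rho\},
\end{equation*}
oracle calls.
To our knowledge, this is the first dimension-free guarantee for this class when $L\rho\geq1$.
For $L\rho\leq1$, the bound is $\Oc(1+LR/\epsilon)$ with an absolute constant.

\item Third, we show that for $L\rho\geq1$ there is no dimension-free guarantee in the other settings of Table~\ref{tbl:results}.
Even on co-hypomonotone minimax problems, there is none for methods that move only along linear combinations of values of $F$.
For $T=0$, this includes every method in \cite{survey}.
\end{itemize}

\noindent\textbf{What is not covered in this paper?}
We do not determine the optimal dependence on $K$, and we do not optimize numerical constants.
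The assumptions on $\Phi$ are global and the oracles are exact.
The points we compute are approximately stationary, and they need not be local saddle points.

\medskip
\noindent\textbf{Paper outline.}
Section~\ref{sec:background} fixes notation and constructs a smooth envelope of $\Lc$.
Section~\ref{sec:SEG} treats saddle operators with a Lipschitz inverse.
Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:conclusion} lists remaining questions.

\section{Background and Preliminary Results}\label{sec:background}
We use standard facts on monotone operators, all of which can be found in \cite{bauschke-combettes}.

\subsection{Basic concepts}
We write $\gra{A}$ and $\zer{A}$ for the graph and the zero set of an operator $A$, and $J_A:=(\Id+A)^{-1}$ for its resolvent.
A monotone operator $A$ is maximally monotone if and only if $\Id+A$ is onto.
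In that case, $J_A$ and $\Id-J_A$ are single-valued and nonexpansive on $\R^p$.

The operator $\Phi$ is \textit{$\rho$-co-hypomonotone} if
\begin{equation}\label{eq:cohypo}
\ip{w-w',x-x'}\geq-\rho\norm{w-w'}^2\quad\text{for all }(x,w),(x',w')\in\gra{\Phi}.
\end{equation}
A point $\xs\in\zer{\Phi}$ is a \textit{$\rho$-weak-Minty solution} if \eqref{eq:cohypo} holds for the fixed pair $(x',w')=(\xs,0)$.
Both properties persist when $\rho$ increases.
We call $\Phi$ \textit{$\sigma$-inverse Lipschitz} if
\begin{equation}\label{eq:invlip}
\norm{x-x'}\leq\sigma\norm{w-w'}\quad\text{for all }(x,w),(x',w')\in\gra{\Phi}.
\end{equation}

\subsection{Approximate solutions and oracle calls}
The \textit{residual} at $x$ is $\mathrm{dist}(0,\Phi x)$.
Our methods return a pair $(x,w)\in\gra{\Phi}$, so $\norm{w}$ is a computable upper bound on it.
An \textit{oracle call} consists of one evaluation of $F$ and at most one evaluation of $J_{\eta T}$.
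For \eqref{eq:MP}, this is one gradient of $\Hc$ and one proximal step for each of $\varphi$ and $\psi$.

\subsection{The saddle envelope}
Let $\Phi$ be the saddle operator of \eqref{eq:MP}, and set $\eta:=\frac{1}{5L}$.
For $z\in\R^p$, define
\begin{equation}\label{eq:XWY}
X(z):=J_{\eta T}z,\qquad W(z):=FX(z)+\tfrac1\eta\big(z-X(z)\big),\qquad Y(z):=X(z)+\eta W(z).
\end{equation}
One oracle call gives all three vectors, and $W(z)\in\Phi X(z)$.
Conversely, every $(x,w)\in\gra{\Phi}$ equals $(X(z),W(z))$ for $z:=x+\eta(w-Fx)$.
The map $W$ is Robinson's normal map \cite{robinson}.
The function $E$ below is a multiple of the saddle envelope of \cite{attouch-wets,grimmer}.
We prove the properties we need directly.

\begin{lemma}\label{le:envelope}
The following statements hold for \eqref{eq:MP}.
\begin{itemize}
\item[$\mathrm{(a)}$] The map $Y$ is a bijection of $\R^p$, and $\norm{Y(z')-Y(z)-(z'-z)}\leq\frac15\norm{z'-z}$ for all $z,z'$.
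\item[$\mathrm{(b)}$] There is a function $E:\R^p\to\R$ with a $1$-Lipschitz continuous gradient such that $\nabla E(Y(z))=\eta SW(z)$ for all $z$.
\item[$\mathrm{(c)}$] If $\Phi$ is $\sigma$-inverse Lipschitz, then $\norm{y'-y}\leq\kappa\norm{\nabla E(y')-\nabla E(y)}$ for all $y,y'$, where $\kappa:=1+5L\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $Y=\Id+\eta FJ_{\eta T}$, and $\eta FJ_{\eta T}$ is $\frac15$-Lipschitz continuous.
Bijectivity follows from the contraction principle.

(b) By (a), we can define $E$ through
\begin{equation*}
E(Y(z)):=\eta\Lc(X(z))+\tfrac{\eta^2}{2}\ip{SW(z),W(z)}.
\end{equation*}
This value is finite because $TX(z)\neq\emptyset$.
Let $(x,w,y)$ and $(x',w',y')$ be the triples \eqref{eq:XWY} at $z$ and $z'$.
Write $\Delta x:=x'-x$, and similarly for the other vectors.
Since $T$ is monotone, $\ip{\Delta w,\Delta x}\geq-L\norm{\Delta x}^2$.
Therefore,
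\begin{equation}\label{eq:dy}
\norm{\Delta y}^2=\norm{\Delta x}^2+2\eta\ip{\Delta w,\Delta x}+\eta^2\norm{\Delta w}^2\geq\tfrac35\norm{\Delta x}^2+\eta^2\norm{\Delta w}^2.
\end{equation}
Let $(\xi_u,\xi_v):=w-Fx\in Tx$, and define $(\xi'_u,\xi'_v)$ in the same way.
By \eqref{eq:dy}, the differences $\Delta x$, $\Delta w$, and $\Delta\xi$ are all $\Oc(\norm{\Delta y})$.
Convexity gives
\begin{equation*}
0\leq\varphi(u')-\varphi(u)-\ip{\xi_u,\Delta u}\leq\ip{\Delta\xi_u,\Delta u},
\end{equation*}
and the analogous bounds hold for $\psi$.
Since $Sw=\nabla\Hc(x)+(\xi_u,-\xi_v)$, we obtain $\Lc(x')-\Lc(x)=\ip{Sw,\Delta x}+\Oc(\norm{\Delta y}^2)$.
Consequently,
\begin{equation*}
E(y')-E(y)=\eta\ip{Sw,\Delta x}+\eta^2\ip{Sw,\Delta w}+\Oc(\norm{\Delta y}^2)=\ip{\eta Sw,\Delta y}+\Oc(\norm{\Delta y}^2).
\end{equation*}
Thus $\nabla E(y)=\eta Sw$, and this gradient is $1$-Lipschitz continuous by \eqref{eq:dy}.

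(c) By \eqref{eq:invlip}, $\norm{\Delta y}\leq(\sigma+\eta)\norm{\Delta w}=\kappa\norm{\eta S\Delta w}$.
\end{proof}

\section{A Signed Extragradient Method for Inverse Lipschitz Problems}\label{sec:SEG}
When $L\rho\geq1$, the resolvent subproblems of a co-hypomonotone minimax problem need not be monotone.
They are, however, inverse Lipschitz minimax problems.
This section solves such problems.

\subsection{The algorithm}
The method keeps two sequences.
Start from $z^0=\bar z^0\in\R^p$.
At iteration $k\geq0$, let $(x^k,w^k,y^k)$ and $(\bar x^k,\bar w^k,\bar y^k)$ be the triples \eqref{eq:XWY} at $z^k$ and $\bar z^k$, and update
\begin{equation}\label{eq:SEG}
\left\{\begin{array}{lcllcl}
r^k&:=&\eta Sw^k-4(y^k-\bar y^k),\qquad & z^{k+1}&:=&z^k-\frac{1}{120}r^k,\\[1ex]
\bar r^k&:=&\eta S\bar w^k-4(y^k-\bar y^k),\qquad & \bar z^{k+1}&:=&\bar z^k-\frac14\bar r^k.
\end{array}\right.
\tag{SEG}
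\end{equation}
Each iteration uses two oracle calls.
We call \eqref{eq:SEG} the \textit{signed extragradient method}, since it multiplies operator values by the sign matrix $S$.

The second line drives $\bar r^k$ to zero.
When $\bar r^k=0$, the point $\bar y^k=y^k-\frac14\nabla E(\bar y^k)$ is an extrapolation of $y^k$.
The first line then moves against the \emph{difference} $r^k=\nabla E(y^k)-\nabla E(\bar y^k)$.

To see why this helps, consider the gap between $E$ and its Moreau envelope:
\begin{equation*}
G(y):=\max_{\bar y}\big\{E(y)-E(\bar y)-2\norm{y-\bar y}^2\big\}.
\end{equation*}
At the maximizer $\bar y$, the value $G(y)$ is comparable to both $\norm{y-\bar y}^2$ and $\norm{\nabla E(y)}^2$.
Its gradient is exactly $\nabla E(y)-\nabla E(\bar y)$, which Lemma~\ref{le:envelope}(c) bounds from below.
Thus $G$ is smooth and satisfies a Polyak--\L{}ojasiewicz inequality, even though $\norm{\nabla E}^2$ need not be differentiable.
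The analysis below carries out this argument without computing the maximizer.

\subsection{One-iteration analysis}
Let $e^k:=y^k-\bar y^k$.
By Lemma~\ref{le:envelope}(b),
\begin{equation}\label{eq:r}
r^k=\nabla E(y^k)-4e^k\qquad\text{and}\qquad\bar r^k=\nabla E(\bar y^k)-4e^k.
\end{equation}
We use the potential function
\begin{equation}\label{eq:V}
\Vc_k:=E(y^k)-E(\bar y^k)-2\norm{e^k}^2+\norm{\bar r^k}^2.
\end{equation}

\begin{lemma}\label{le:descent}
For every problem \eqref{eq:MP} and every $k\geq0$, the iterates of \eqref{eq:SEG} satisfy
\begin{gather}
\tfrac12\norm{\bar r^k}^2+\norm{e^k}^2\ \leq\ \Vc_k\ \leq\ \tfrac32\norm{\bar r^k}^2+3\norm{e^k}^2,\label{eq:Vbounds}\\
\Vc_{k+1}\ \leq\ \Vc_k-\tfrac{1}{300}\norm{r^k}^2-\tfrac17\norm{\bar r^k}^2.\label{eq:Vdescent}
\end{gather}
\end{lemma}

\begin{proof}
First, since $\nabla E$ is $1$-Lipschitz continuous, $|E(y^k)-E(\bar y^k)-\ip{\nabla E(\bar y^k),e^k}|\leq\frac12\norm{e^k}^2$.
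Substituting $\nabla E(\bar y^k)=\bar r^k+4e^k$ gives
\begin{equation*}
\big|\Vc_k-\norm{\bar r^k}^2-\ip{\bar r^k,e^k}-2\norm{e^k}^2\big|\leq\tfrac12\norm{e^k}^2.
\end{equation*}
Together with $|\ip{\bar r^k,e^k}|\leq\frac12\norm{\bar r^k}^2+\frac12\norm{e^k}^2$, this proves \eqref{eq:Vbounds}.

Next, let $d:=y^{k+1}-y^k$ and $\bar d:=\bar y^{k+1}-\bar y^k$.
Lemma~\ref{le:envelope}(a) yields $\norm{d+\frac{1}{120}r^k}\leq\frac{1}{600}\norm{r^k}$ and $\norm{\bar d+\frac14\bar r^k}\leq\frac1{20}\norm{\bar r^k}$.
Hence,
\begin{equation}\label{eq:steps}
\norm{d}\leq\tfrac{1}{100}\norm{r^k},\quad
\ip{r^k,d}\leq-\tfrac{1}{150}\norm{r^k}^2,\quad
\norm{\bar d}\leq\tfrac{3}{10}\norm{\bar r^k},\quad
\norm{\bar r^k+4\bar d}\leq\tfrac15\norm{\bar r^k}.
\end{equation}
The changes in the first three terms of \eqref{eq:V} satisfy
\begin{align*}
E(y^{k+1})-E(y^k)&\leq\ip{\nabla E(y^k),d}+\tfrac12\norm{d}^2,\\
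-E(\bar y^{k+1})+E(\bar y^k)&\leq-\ip{\nabla E(\bar y^k),\bar d}+\tfrac12\norm{\bar d}^2,\\
-2\norm{e^{k+1}}^2+2\norm{e^k}^2&\leq-4\ip{e^k,d-\bar d}.
\end{align*}
By \eqref{eq:r}, the right-hand sides add up to $\ip{r^k,d}-\ip{\bar r^k,\bar d}+\frac12\norm{d}^2+\frac12\norm{\bar d}^2$.
For the last term of \eqref{eq:V}, write
\begin{equation*}
\bar r^{k+1}=(\bar r^k+4\bar d)+\big(\nabla E(\bar y^{k+1})-\nabla E(\bar y^k)\big)-4d.
\end{equation*}
By \eqref{eq:steps}, $\norm{\bar r^{k+1}}\leq\frac12\norm{\bar r^k}+4\norm{d}$, and so $\norm{\bar r^{k+1}}^2\leq\frac12\norm{\bar r^k}^2+32\norm{d}^2$.

Finally, adding these estimates and using \eqref{eq:steps} again, we get
\begin{align*}
\Vc_{k+1}-\Vc_k&\leq\ip{r^k,d}+\tfrac{65}{2}\norm{d}^2-\ip{\bar r^k,\bar d}+\tfrac12\norm{\bar d}^2-\tfrac12\norm{\bar r^k}^2\\
&\leq-\big(\tfrac{1}{150}-\tfrac{13}{4000}\big)\norm{r^k}^2-\big(\tfrac12-\tfrac{3}{10}-\tfrac{9}{200}\big)\norm{\bar r^k}^2.
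\end{align*}
The two coefficients equal $\frac{41}{12000}>\frac{1}{300}$ and $\frac{31}{200}>\frac17$, which proves \eqref{eq:Vdescent}.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{th:SEG}
Suppose that the saddle operator $\Phi$ of \eqref{eq:MP} is $\sigma$-inverse Lipschitz, and let $\kappa:=1+5L\sigma$.
Then $\Phi$ has a unique zero $\xs$.
For every $z^0=\bar z^0$ and every $k\geq0$, the pair $(\bar x^k,\bar w^k)\in\gra{\Phi}$ generated by \eqref{eq:SEG} satisfies
\begin{equation}\label{eq:linear}
\norm{\bar w^k}^2\leq18\Big(1-\frac{1}{1000\kappa^2}\Big)^k\norm{w^0}^2\qquad\text{and}\qquad\norm{\bar x^k-\xs}\leq\sigma\norm{\bar w^k}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma_k:=\frac{1}{300}\norm{r^k}^2+\frac17\norm{\bar r^k}^2$.
By Lemma~\ref{le:envelope}(c), \eqref{eq:r}, and the Cauchy--Schwarz inequality,
\begin{equation*}
\norm{e^k}^2\leq\kappa^2\norm{r^k-\bar r^k}^2\leq307\kappa^2\Gamma_k.
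\end{equation*}
The upper bound in \eqref{eq:Vbounds} then gives $\Vc_k\leq(\frac{21}{2}+921\kappa^2)\Gamma_k\leq1000\kappa^2\Gamma_k$.
By \eqref{eq:Vdescent}, it follows that $\Vc_{k+1}\leq\big(1-\frac{1}{1000\kappa^2}\big)\Vc_k$.

Since $e^0=0$, we have $\Vc_0=\eta^2\norm{w^0}^2$.
The lower bound in \eqref{eq:Vbounds} gives
\begin{equation*}
\eta^2\norm{\bar w^k}^2=\norm{\bar r^k+4e^k}^2\leq(2+16)\big(\tfrac12\norm{\bar r^k}^2+\norm{e^k}^2\big)\leq18\Vc_k.
\end{equation*}
This proves the first bound in \eqref{eq:linear}.
In particular, $\bar w^k\to0$, so $\{\bar x^k\}$ is a Cauchy sequence by \eqref{eq:invlip}.
Its limit is a zero of $\Phi$ because $\gra{\Phi}$ is closed.
Uniqueness and the second bound follow from \eqref{eq:invlip}.
\end{proof}

\begin{remark}\label{re:credit}
The function $G$ is a relative of the D-gap function \cite{peng} and the regularized Nikaido--Isoda function \cite{heusinger}.
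Potentials that add an inner error to an outer value are standard for two-timescale methods \cite{yang}, and differences of operator values are used in \cite{azizian}.
The point here is that the difference is the exact gradient of a merit function, so no Hessian has to be approximated.
This matters for constrained problems, where $\nabla E$ is typically not differentiable even if $\Hc$ is quadratic.
\end{remark}

\section{Co-Hypomonotone Minimax Problems with Arbitrary $L\rho$}\label{sec:main}
In this section, the saddle operator $\Phi$ of \eqref{eq:MP} is $\rho$-co-hypomonotone, and $K:=\max\{1,L\rho\}$.
Increasing $\rho$ if necessary, we assume that $\rho=K/L$.

We call \eqref{eq:SEG} from an outer loop built on two known tools.
The first is the hybrid proximal extragradient step of Solodov and Svaiter \cite{solodov-svaiter}.
The second is recursive regularization, due to Allen-Zhu \cite{allen-zhu}.
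It was used to remove logarithmic factors in \cite{lan}, and was applied to minimax problems and monotone inclusions in \cite{chen-luo,zhou}.

\subsection{Approximate resolvents}

\begin{lemma}\label{le:resolvent}
Let $\lambda\in[\frac32\rho,2\rho]$ and $a\in\R^p$.
Then $a\in x+\lambda\Phi x$ has a solution.
Moreover, given $(x,w)\in\gra{\Phi}$ and $\delta\in(0,\frac12]$, one can compute $(x^{+},w^{+})\in\gra{\Phi}$ with
\begin{equation*}
\norm{x^{+}+\lambda w^{+}-a}\leq\delta\norm{x+\lambda w-a}
\end{equation*}
using $\Oc\big(K^2\log(1/\delta)\big)$ oracle calls.
\end{lemma}

\begin{proof}
Replace $\Hc$ in \eqref{eq:MP} by $\Hc+\frac{1}{2\lambda}\ip{S(\cdot-a),\cdot-a}$.
The new saddle operator is $\tilde\Phi:=\Phi+\frac1\lambda(\Id-a)$.
The new gradient is $2L$-Lipschitz continuous because $1/\lambda\leq L$.

Take two points of $\gra{\Phi}$ with differences $(\Delta x,\Delta w)$, and let $\Delta:=\Delta x+\lambda\Delta w$.
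By \eqref{eq:cohypo},
\begin{equation*}
\ip{\Delta w,\Delta}\geq(\lambda-\rho)\norm{\Delta w}^2\geq\tfrac\lambda3\norm{\Delta w}^2.
\end{equation*}
Hence $\lambda\norm{\Delta w}\leq3\norm{\Delta}$ and $\norm{\Delta x}\leq4\norm{\Delta}$.
The corresponding values of $\tilde\Phi$ differ by $\Delta/\lambda$, so $\tilde\Phi$ is $8\rho$-inverse Lipschitz.

Theorem~\ref{th:SEG} therefore applies to $\tilde\Phi$, with $\eta=\frac{1}{10L}$ and $\kappa=1+80K$.
In particular, $\tilde\Phi$ has a zero.
Start \eqref{eq:SEG} from $z^0=\bar z^0:=x+\eta(w-Fx)$, where the value of $\tilde\Phi$ given by \eqref{eq:XWY} is $(x+\lambda w-a)/\lambda$.
After $k:=\lceil1000\kappa^2\log(18/\delta^2)\rceil$ iterations, return $x^{+}:=\bar x^k$ and $w^{+}:=\bar w^k-(\bar x^k-a)/\lambda$.
\end{proof}

Following \cite{combettes-pennanen}, we associate with $\Phi$ the operator $M$ defined by
\begin{equation}\label{eq:M}
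\gra{M}:=\big\{(x+\rho w,\ \rho w):(x,w)\in\gra{\Phi}\big\}.
\end{equation}
It is monotone by \eqref{eq:cohypo}, and $\zer{M}=\zer{\Phi}$.
Lemma~\ref{le:resolvent} with $\lambda=2\rho$ shows that $\Id+M$ is onto, so $M$ is maximally monotone.

We will work with regularizations $A:=M+\nu(\Id-b)$, where $\nu\in[0,1]$ and $b\in\R^p$.
Points $(q,g)\in\gra{A}$ correspond to points $(x,w)\in\gra{\Phi}$ through the invertible affine relations $q=x+\rho w$ and $g=\rho w+\nu(q-b)$.
For any $c\in\R^p$,
\begin{equation*}
q+g-c=(1+\nu)(x+\lambda w-a),\quad\text{where}\quad\lambda:=\rho+\frac{\rho}{1+\nu}\in\big[\tfrac32\rho,2\rho\big],\quad a:=\frac{c+\nu b}{1+\nu}.
\end{equation*}
Thus Lemma~\ref{le:resolvent} with $\delta=\frac15$ defines a routine $(q^{+},g^{+}):=\mathcal{R}_A(c;q,g)$.
It maps $\gra{A}$ into itself, uses $\Oc(K^2)$ oracle calls, and guarantees
\begin{equation}\label{eq:routine}
\norm{q^{+}+g^{+}-c}\leq\tfrac15\norm{q+g-c}.
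\end{equation}

\subsection{The algorithm}
Given $(q^0,g^0)\in\gra{A}$, set $c^0:=q^0$ and, for $j\geq0$, update
\begin{equation}\label{eq:HPE}
(q^{j+1},g^{j+1}):=\mathcal{R}_A(c^j;q^j,g^j),\qquad c^{j+1}:=c^j-g^{j+1}.
\tag{HPE}
\end{equation}
The complete method takes any $x^0\in\R^p$ and an integer $\ell\geq0$.
\begin{itemize}
\item\textbf{Initialization.}
Compute $\tilde x:=J_{T/L}(x^0-\frac1LFx^0)$ and $\tilde w:=L(x^0-\tilde x)+F\tilde x-Fx^0\in\Phi\tilde x$.
Apply Lemma~\ref{le:resolvent} to $(\tilde x,\tilde w)$ with $\lambda:=2\rho$, $a:=x^0$, and $\delta:=\frac{1}{15K}$.
Let $(\hat q^0,\hat g^0)$ be the resulting point of $\gra{M}$, and put $A_0:=M$.

\item\textbf{Stages $s=1,\dots,\ell$.}
Put $\mu_s:=2^{s-\ell-1}$ and $A_s:=A_{s-1}+\mu_s(\Id-\hat q^{s-1})$.
Run $18/\mu_s$ iterations of \eqref{eq:HPE} on $A_s$ from $(\hat q^{s-1},\hat g^{s-1})$, and call the last pair $(\hat q^s,\hat g^s)$.

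\item\textbf{Output.}
Return the pair $(\hat x,\hat w)\in\gra{\Phi}$ that corresponds to $(\hat q^\ell,\hat g^\ell)$, namely
\begin{equation}\label{eq:output}
\rho\hat w:=\hat g^\ell-\sum_{s=1}^{\ell}\mu_s(\hat q^\ell-\hat q^{s-1}),\qquad\hat x:=\hat q^\ell-\rho\hat w.
\end{equation}
\end{itemize}
The stages are well defined.
Since $\sum_s\mu_s<1$, each $A_s$ has the form $M+\nu(\Id-b)$ with $\mu_s\leq\nu<1$.
The term added at stage $s$ vanishes at $\hat q^{s-1}$, so $(\hat q^{s-1},\hat g^{s-1})\in\gra{A_s}$.

\subsection{Convergence analysis}
The next lemma shows that the constant-factor reduction \eqref{eq:routine} is accurate enough.

\begin{lemma}\label{le:HPE}
Let $A:=M+\nu(\Id-b)$ with $0<\mu\leq\nu\leq1$, and let $\qs$ be its unique zero.
Then the iterates of \eqref{eq:HPE} satisfy
\begin{equation*}
\norm{q^j-\qs}^2+\norm{g^j}^2\leq5\big(1-\tfrac\mu4\big)^j\big(\norm{q^0-\qs}^2+\norm{g^0}^2\big).
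\end{equation*}
\end{lemma}

\begin{proof}
Let $d^j:=q^j+g^j-c^j$ and $\Pc_j:=\norm{c^j-\qs}^2+\frac14\norm{d^j}^2$.
Fix $j$, and put $e:=q^{j+1}-c^{j+1}$ and $h:=c^j-q^{j+1}$.
Then $e=q^{j+1}+g^{j+1}-c^j$, so $\norm{e}\leq\frac15\norm{d^j}$ by \eqref{eq:routine}.
Also, $d^{j+1}=2e+h$.
Since $A$ is $\mu$-strongly monotone,
\begin{align*}
\norm{c^{j+1}-\qs}^2&=\norm{c^j-\qs}^2-2\ip{g^{j+1},q^{j+1}-\qs}+\norm{e}^2-\norm{h}^2\\
&\leq\norm{c^j-\qs}^2-2\mu\norm{q^{j+1}-\qs}^2+\norm{e}^2-\norm{h}^2.
\end{align*}
Adding $\frac14\norm{d^{j+1}}^2\leq2\norm{e}^2+\frac12\norm{h}^2$ gives
\begin{equation*}
\Pc_{j+1}\leq\norm{c^j-\qs}^2-2\mu\norm{q^{j+1}-\qs}^2-\tfrac12\norm{h}^2+\tfrac{3}{25}\norm{d^j}^2.
\end{equation*}
Because $\mu\leq1$, we have $\frac\mu4\norm{c^j-\qs}^2\leq2\mu\norm{q^{j+1}-\qs}^2+\frac12\norm{h}^2$ and $\frac{3}{25}\leq\frac14(1-\frac\mu4)$.
Hence $\Pc_{j+1}\leq(1-\frac\mu4)\Pc_j$.

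Finally, $\Pc_0=\norm{q^0-\qs}^2+\frac14\norm{g^0}^2$, and $\ip{g^j,q^j-\qs}\geq0$ implies
\begin{equation*}
\norm{q^j-\qs}^2+\norm{g^j}^2\leq\norm{q^j+g^j-\qs}^2=\norm{d^j+c^j-\qs}^2\leq5\Pc_j.\qedhere
\end{equation*}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
In \eqref{eq:MP}, let $\varphi$ and $\psi$ be proper, closed, and convex, and let $\nabla\Hc$ be $L$-Lipschitz continuous.
Suppose that the saddle operator $\Phi$ is $\rho$-co-hypomonotone for some $\rho\geq0$, and that $\xs\in\zer{\Phi}$.
Put $K:=\max\{1,L\rho\}$ and $R:=\norm{x^0-\xs}$.
Then, for every $\ell\geq0$, the method above uses $\Oc\big(K^2(2^\ell+\log(2K))\big)$ oracle calls and returns $(\hat x,\hat w)\in\gra{\Phi}$ with
\begin{equation}\label{eq:main}
\norm{\hat w}\leq\frac{9LR}{2^\ell K}.
\end{equation}
Consequently, there is an absolute constant $C$ for which the following statements hold.
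\begin{itemize}
\item[$\mathrm{(a)}$] \textbf{$($Complexity$)$} For every $\epsilon>0$, a point with residual at most $\epsilon$ is found within
\begin{equation*}
C\Big(K\cdot\frac{LR}{\epsilon}+K^2\log(2K)\Big)
\end{equation*}
oracle calls, without knowledge of $R$.
\item[$\mathrm{(b)}$] \textbf{$($Rate$)$} For every budget of $N\geq CK^2\log(2K)$ oracle calls, the largest affordable $\ell$ gives $\norm{\hat w}\leq CK\cdot LR/N$.
\end{itemize}
\end{theorem}

\begin{proof}
Recall that $\rho=K/L$.
Let $\qs_0:=\xs$, and let $\qs_s$ be the zero of $A_s$ for $s\geq1$.
Define
\begin{equation*}
D_s:=\big(\norm{\hat q^s-\qs_s}^2+\norm{\hat g^s}^2\big)^{1/2}.
\end{equation*}

First, we bound $D_0$.
Since $\xs=J_{T/L}(\xs-\frac1LF\xs)$, we have $\norm{\tilde x-\xs}\leq2R$.
Hence $\norm{\tilde x-x^0}\leq3R$ and $\norm{\tilde w}\leq6LR$, so $\norm{\tilde x+2\rho\tilde w-x^0}\leq15KR$.
The initialization therefore gives $\norm{\hat q^0+\hat g^0-x^0}\leq R$.
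By the monotonicity of $M$,
\begin{equation}\label{eq:D0}
D_0\leq\norm{\hat q^0+\hat g^0-\xs}\leq2R.
\end{equation}

Next, consider stage $s$.
By the definition of $A_s$, we have $\qs_s=J_{A_{s-1}/\mu_s}\hat q^{s-1}$.
The map $\Id-J_{A_{s-1}/\mu_s}$ is nonexpansive and vanishes at $\qs_{s-1}$.
Thus $\norm{\hat q^{s-1}-\qs_s}\leq\norm{\hat q^{s-1}-\qs_{s-1}}$.
Lemma~\ref{le:HPE} with $\mu=\mu_s$ then gives
\begin{equation*}
D_s^2\leq5\exp(-9/2)D_{s-1}^2\leq\tfrac{1}{16}D_{s-1}^2.
\end{equation*}
It follows that $D_s\leq4^{-s}D_0$ and $\norm{\hat q^s-\hat q^{s-1}}\leq D_s+D_{s-1}\leq\frac54\cdot4^{1-s}D_0$.
Summing these increments, we obtain $\norm{\hat q^\ell-\hat q^{s-1}}\leq\frac53\cdot4^{1-s}D_0$ for $1\leq s\leq\ell$.

Substituting these bounds into \eqref{eq:output} yields
\begin{equation*}
\rho\norm{\hat w}\leq4^{-\ell}D_0+\frac53D_0\sum_{s=1}^{\ell}2^{s-\ell-1}4^{1-s}\leq\frac{13}{3}\,2^{-\ell}D_0.
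\end{equation*}
Together with \eqref{eq:D0}, this proves \eqref{eq:main}.

Finally, we count oracle calls.
The initialization uses $\Oc(K^2\log(2K))$ of them.
The stages invoke the routine $\mathcal{R}$ a total of $\sum_s18/\mu_s\leq36\cdot2^\ell$ times, at a cost of $\Oc(K^2)$ each.
Statement (b) follows.
For (a), perform the initialization once and try $\ell=0,1,2,\dots$ until $\norm{\hat w}\leq\epsilon$.
By \eqref{eq:main}, this stops with $2^\ell\leq\max\{1,18LR/(K\epsilon)\}$, and the costs of the trials are bounded by a geometric series.
\end{proof}

\begin{remark}\label{re:optimal}
Convex-concave problems are $\rho$-co-hypomonotone for every $\rho\geq0$.
In sufficiently high dimension, they require $\Omega(LR/\epsilon)$ gradient evaluations from any deterministic method \cite{yoon-ryu}.
Hence, for each fixed $L\rho$, the dependence on $LR/\epsilon$ in Theorem~\ref{th:main} is optimal among deterministic methods.
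\end{remark}

\begin{remark}\label{re:unknown}
Knowledge of $\rho$ can be traded for a logarithmic factor.
Whatever value of $\rho$ is supplied, the method runs for a predetermined number of calls and returns a point of $\gra{\Phi}$.
For $j=1,2,\dots$, run it with budget $2^j$ for each affordable guess $\rho=2^i/L$, $0\leq i\leq j$, and stop when $\norm{\hat w}\leq\epsilon$.
If $N$ is the bound in Theorem~\ref{th:main}(a), this uses $\Oc(N\log N)$ calls.
\end{remark}

\section{Lower Bounds at $L\rho=1$}\label{sec:lower}
We now show that Theorem~\ref{th:main} fails without the minimax structure, and also fails if co-hypomonotonicity is weakened to the weak-Minty condition.
All instances below have $T=0$, $x^0=0$, and $\rho=1/L$, so they are admissible for every $\rho\geq1/L$.
By rescaling, the proofs may assume $L=R=1$.

\subsection{General co-hypomonotone equations}
The examples in this subsection are orthogonal linear systems.
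They are classical hard cases for Krylov methods that cannot use the transpose \cite{nachtigal}.

\begin{theorem}\label{th:lower_NI}
Let $L,R>0$ and $p\geq3$.
\begin{itemize}
\item[$\mathrm{(a)}$] Consider any randomized algorithm that evaluates $F$ at most $N$ times and outputs $\hat x$.
There is an $L$-Lipschitz continuous and $\frac1L$-co-hypomonotone affine operator $F$ on $\R^p$, with a zero of norm $R$, such that
\begin{equation*}
\mathbb{P}\big(\norm{F\hat x}<LR/2\big)\leq\frac{4(N+1)}{3p}.
\end{equation*}
\item[$\mathrm{(b)}$] There is a quadratic minimax problem on $\R^p$ whose saddle operator $F$ is $L$-Lipschitz continuous and $\frac1L$-co-hypomonotone, has a zero of norm $R$, and has the following property.
If $x^0=0$ and $x^k\in\mathrm{span}\{Fx^0,\dots,Fx^{k-1}\}$ for all $k\geq1$, then $\norm{Fx^k}\geq LR$ for all $k\leq p-1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Fx:=Ux-b$, where $U$ is orthogonal and $\norm{b}=1$.
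Then $\norm{Fx-Fx'}=\norm{x-x'}$.
Hence $F$ is $1$-Lipschitz continuous and, by the Cauchy--Schwarz inequality, $1$-co-hypomonotone.
Its zero has norm $1$.

(a) We may assume $N+1\leq p$.
Fix $b$ and the random seed of the algorithm, and draw $U$ from the Haar distribution.
Regard $\hat x$ as query number $N+1$.
Choose orthonormal vectors $a_1,\dots,a_{N+1}$ successively, so that the $i$-th query lies in $\mathrm{span}\{a_1,\dots,a_i\}$ and $a_i$ depends only on $Ua_1,\dots,Ua_{i-1}$.
Given these images, $Ua_i$ is uniform on the unit sphere of their orthogonal complement.
Therefore $V:=\mathrm{span}\{Ua_1,\dots,Ua_{N+1}\}$ is a uniformly distributed subspace, and $\mathbb{E}\norm{\mathrm{proj}_Vb}^2=(N+1)/p$.

Since $U\hat x\in V$, the inequality $\norm{F\hat x}<\frac12$ forces $\norm{\mathrm{proj}_Vb}^2>\frac34$.
Markov's inequality gives the stated bound for random $U$.
Averaging over the seed shows that it holds for some fixed $U$.

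(b) Let $e_0,\dots,e_{p-1}$ be an orthonormal basis, with indices taken modulo $p$.
Put $b:=e_0$, $Ue_i:=e_{i+1}$, and $Se_i:=e_{-i}$.
Both $S$ and $SU:e_i\mapsto e_{-i-1}$ are symmetric involutions.
Thus $SF$ is the gradient of a quadratic function, and $F$ has the form \eqref{eq:saddle} in an eigenbasis of $S$.
By induction, $x^k\in\mathrm{span}\{e_0,\dots,e_{k-1}\}$.
Hence $\ip{Fx^k,e_0}=-1$ for $k\leq p-1$.
\end{proof}

Part (b) explains the role of $S$ in \eqref{eq:SEG}.
No choice of scalar stepsizes, anchors, or momentum coefficients can replace it.

\subsection{Minimax problems with a weak-Minty solution}
We hide the solution in a small ball with a random center, a standard device in oracle complexity \cite{nemirovski-yudin}.
The construction does this while keeping $L\rho$ equal to $1$.

\begin{theorem}\label{th:lower_wm}
Let $L,R>0$ and $p\geq4$.
Consider any randomized algorithm that evaluates $(\Hc,\nabla\Hc)$ at most $N$ times and outputs $\hat x$.
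There is an unconstrained problem \eqref{eq:MP} on $\R^p$, with $\nabla\Hc$ being $L$-Lipschitz continuous, whose unique solution has norm $R$ and is a $\frac1L$-weak-Minty solution, such that
\begin{equation*}
\mathbb{P}\big(\norm{F\hat x}<LR/20\big)\leq(N+1)\,2^{3-p}.
\end{equation*}
\end{theorem}

\begin{proof}
Write $u=(t,y)\in\R\times\R^{p-2}$ and $v\in\R$.
Let $t_{\pm}:=\max\{\pm t,0\}$ and $c:=\frac{1}{10}$.
For a unit vector $\theta\in\R^{p-2}$, define
\begin{equation*}
b(y):=c\big[1-(1-4\norm{y-\theta}^2)_{+}^2\big],\qquad Q(s):=\tfrac12\int_0^s\min\{\tau_{+},c\}\,d\tau,
\end{equation*}
and set
\begin{equation*}
\Hc(t,y,v):=Q\big(t+b(y)\big)-\tfrac12t_{-}^2-\tfrac12v^2.
\end{equation*}
Below, $Q'$ and $Q''$ are evaluated at $t+b(y)$.
The saddle operator is
\begin{equation*}
F(t,y,v)=\big(Q'+t_{-},\ Q'\nabla b(y),\ v\big),\qquad\nabla b(y)=16c\,(1-4\norm{y-\theta}^2)_{+}(y-\theta).
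\end{equation*}

First, we verify the Lipschitz constant.
The map $\nabla\Hc$ is locally Lipschitz continuous.
Almost everywhere, the $u$-block of the Hessian is
\begin{equation*}
Q''\begin{pmatrix}1\\ \nabla b\end{pmatrix}\begin{pmatrix}1\\ \nabla b\end{pmatrix}^{\top}+\begin{pmatrix}-\mathbf{1}_{\{t<0\}}&0\\0&Q'\nabla^2b\end{pmatrix}.
\end{equation*}
We have $0\leq Q'\leq\frac c2$, $0\leq Q''\leq\frac12$, $\norm{\nabla b}\leq8c$, and $\norm{\nabla^2b}\leq32c$.
The eigenvalues of the first matrix lie in $[0,0.82]$, and those of the second lie in $[-1,0.16]$.
The $v$-block is $-1$, so $\nabla\Hc$ is $1$-Lipschitz continuous.

Next, the first component of $F$ vanishes only when $t\geq0$ and $t+b(y)\leq0$.
This means $t=0$ and $y=\theta$.
Hence $\xs=(0,\theta,0)$ is the unique zero.
For every $x$,
\begin{equation*}
\ip{Fx,x-\xs}+\norm{Fx}^2\geq(Q'+t_{-})(Q'+t_{+})+Q'\ip{\nabla b(y),y-\theta}\geq0,
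\end{equation*}
so $\xs$ is a $1$-weak-Minty solution.

Finally, call a point \emph{blind} if $\norm{y-\theta}\geq\frac12$.
At a blind point, $b=c$ and $\nabla b=0$, so the oracle's answer does not depend on $\theta$.
The first component of $F$ then equals $\frac c2$ for $t\geq0$, $\frac{c-t}{2}$ for $-c\leq t\leq0$, and $-t$ for $t\leq-c$.
Thus $\norm{Fx}\geq\frac{1}{20}$ at every blind point.

Fix the seed of the algorithm and run it with these $\theta$-independent answers.
This produces at most $N+1$ points, including the output.
If all of them are blind for $\theta$, then the true run is identical and its output has residual at least $\frac1{20}$.
Now draw $\theta$ uniformly from the unit sphere of $\R^{p-2}$.
Surface area is monotone under inclusion of convex bodies.
Hence the part of this sphere inside a ball of radius $\frac12$ has area at most that of the ball's boundary, which is a fraction $2^{3-p}$ of the total.
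A union bound and averaging over the seed complete the proof.
\end{proof}

\section{Conclusion and Further Remarks}\label{sec:conclusion}
Together with \cite{akw}, our results show that $L\rho<1$ is exactly the range of dimension-free solvability for general co-hypomonotone inclusions, and also for inclusions and minimax problems with a weak-Minty solution.
Co-hypomonotone minimax problems are different: they admit an $\Oc(1/N)$ residual rate for every value of $L\rho$, including in the presence of convex constraints and regularizers.
Treating such a problem as a general inclusion therefore discards information that changes its complexity.

Several questions remain.
The first is whether the factors $K$ and $K^2$ in Theorem~\ref{th:main} can be reduced.
The second is whether general co-hypomonotone inclusions with $L\rho>1$ can be solved with a number of calls polynomial in the dimension, which Theorem~\ref{th:lower_NI} does not exclude.
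The third is practical: the constants in \eqref{eq:SEG} were chosen to keep the proof short, and we have not tested the method numerically.

\end{document}
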